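# A Short Proof of the Generalisation Bound for Kernel Polytope Faces Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Polytope Faces Pursuit (KPFP) builds a regressor from a small number of training examples. Diethe and Hussain [6] bounded the squared error of every algorithm of this kind by combining sample compression with covering numbers and the pseudo-dimension. We give a short proof that uses neither covering numbers nor the pseudo-dimension. The regressors on a fixed basis form a convex set. If one of them overfits, then so does a whole scaled copy of that set, and Hoeffding's inequality for a single randomly chosen regressor shows this to be unlikely. The resulting bound does not involve the radius $R$ of the data. It implies the bound of [6], with the same constants, except for very small $R$, where we show that the published statement can fail.

**Keywords:** Kernel Polytope Faces Pursuit, Kernel Matching Pursuit, Sample Compression Bounds, Convexity, Regression.

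## 1 Introduction

Sparse kernel regression looks for a predictor that is a linear combination of kernel functions centred on $k$ of the $m$ training inputs. Kernel Matching Pursuit (KMP) [13] and Kernel Polytope Faces Pursuit (KPFP) [6] both select these basis vectors greedily. Classical sample compression [7] does not directly explain their generalisation, because the weights are fitted to the whole sample and cannot be recovered from the basis alone.

Hussain and Shawe-Taylor [10] dealt with this for KMP by treating the choice of subspace as a compression scheme and applying a VC bound inside the subspace. Diethe and Hussain carried the idea over to the squared loss. Their main result [6, Theorem 1] states that, with confidence $1-\delta$, the true error of a $[0,1]$-valued sparse regressor exceeds its error on the $m-k$ examples outside the basis by at most

$$
\beta_k=\frac{\sqrt{32^2+128(m-k)A}-32}{2(m-k)},\qquad
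A=k\ln\frac{em}{k}+k\ln\bigl(32e(m-k)R\bigr)+1+\ln\frac{4km}{\delta},
\tag{1}
$$

where $R$ is the radius of a ball containing the data. The proof rests on two substantial results of [1]. One is a uniform convergence theorem, proved by symmetrisation (Theorem 17.1). The other is a combinatorial bound on covering numbers in terms of the pseudo-dimension (Theorem 12.2).

More elementary tools are available for finite-dimensional classes. Cucker and Smale [5] use a net in the supremum norm, whose size can be bounded by a packing argument. This is the simplest existing route to a bound like (1) that we know of. More recently, compression bounds for real-valued losses have been given for discrete side information [3] and, through PAC-Bayes theory, for randomly drawn continuous side information [11].

We keep the compression step of [6,10] and replace the uniform convergence theory by one averaging argument, which needs no net. Its ingredients come from elsewhere. Shrinking a convex set towards one of its points is the device of Blum and Kalai [4] for universal portfolios, later used in online convex optimisation [8]. Bounding a random supremum by showing that large values persist on a set of large measure goes back to Salem and Zygmund [12]. A uniform distribution on a convex set of regressors also appears in the PAC-Bayes analysis of Audibert and Catoni [2]. Our contribution is the observation that these ideas prove (1), and a sharper bound, in a few lines.

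Section 2 contains the complete proof. It gives (1) whenever

$$
32e(m-k)R\ \ge\ \Bigl(\frac{k}{em}\Bigr)^{7/8},
\tag{2}
$$

and so for all $m$ and $k$ once $R\ge 1/86$. No lower limit on $R$ is written in [6], but one is necessary. Section 3 shows that the theorem is already false if the exponent $7/8$ in (2) is replaced by $1$.

## 2 Sparse Kernel Regression

### 2.1 Preliminaries

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be drawn i.i.d. from a distribution $P$ on $\mathcal X\times[0,1]$. This range for the outputs is the setting of Theorem 17.1 of [1], on which [6] relies. For a function $f$ and a sample $T$ we write

$$
\mathrm{err}(f)=\mathbb E_{(x,y)\sim P}(f(x)-y)^2,\qquad
\mathrm{err}_T(f)=\frac1{|T|}\sum_{(x,y)\in T}(f(x)-y)^2 .
$$

Given a set of indices $\mathbf i\subset\{1,\dots,m\}$ of size $k$, with $1\le k<m$, let $S_{\mathbf i}$ be the examples it indexes and $\bar S$ the remaining $m-k$. For a kernel $\kappa$, the regressors with basis $\mathbf i$ are

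$$
F_{\mathbf i}=\Bigl\{f=\sum_{j\in\mathbf i}\alpha_j\,\kappa(x_j,\cdot)\ :\ \alpha_j\in\mathbb R,\ \ 0\le f\le 1\text{ on }\mathcal X\Bigr\}.
$$

A *sparse kernel regression algorithm* is any rule that, given $S$, outputs a set $\mathbf i$ and a function $f\in F_{\mathbf i}$. The size $k$, the basis and the weights may all depend on the whole sample. Kernels, functions and algorithms are assumed measurable.

We use three properties of $F_{\mathbf i}$: it is convex, its dimension is at most $k$, and it is determined by $S_{\mathbf i}$. Here the dimension of a convex set is that of its affine hull.

The only concentration result we need is Hoeffding's inequality [9]. If $Z_1,\dots,Z_n$ are i.i.d. with values in $[0,1]$ and $s>0$, then

$$
\Pr\Bigl\{\mathbb E Z_1-\frac1n\sum_{j=1}^n Z_j>s\Bigr\}\le e^{-2ns^2}.
\tag{3}
$$

### 2.2 A Fixed Basis

**Lemma 1.** *Let $C$ be a nonempty convex set of functions $\mathcal X\to[0,1]$ of dimension $d\le k$. Let $T\sim P^n$ and $\Delta(f)=\mathrm{err}(f)-\mathrm{err}_T(f)$. Then for $0<\epsilon\le1$,*

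$$
P^n\{\exists f\in C:\Delta(f)>\epsilon\}\le(8/\epsilon)^k\,e^{-n\epsilon^2/2}.
$$

*Proof.* Let $\mu$ be the uniform distribution on $C$,¹ and put $t=\epsilon/8$. Suppose that $\Delta(f)>\epsilon$ for some $f\in C$. The scaled copy $(1-t)f+tC$ lies in $C$ by convexity, and has $\mu$-measure $t^d\ge t^k$.

Every $g$ in this copy satisfies $|g-f|\le t$ pointwise. For $y\in[0,1]$ the map $u\mapsto(u-y)^2$ is $2$-Lipschitz on $[0,1]$, so passing from $f$ to $g$ changes each of the two errors by at most $2t$. Hence $\Delta(g)>\epsilon-4t=\epsilon/2$.

Thus $\mu\{g:\Delta(g)>\epsilon/2\}\ge t^k$ whenever such an $f$ exists. Taking expectations over $T$, exchanging the integrals and applying (3) to each fixed $g$, we get

$$
t^k\,P^n\{\exists f\in C:\Delta(f)>\epsilon\}
\le\mathbb E_T\,\mu\{g:\Delta(g)>\epsilon/2\}
=\int_C P^n\{\Delta(g)>\epsilon/2\}\,d\mu(g)
\le e^{-n\epsilon^2/2}.\qquad\square
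$$

¹ The set $C$ is bounded in the supremum norm and, being convex, has nonempty interior in its affine hull. Its $d$-dimensional volume is therefore finite and positive, and $\mu$ is this volume normalised (a point mass if $d=0$). Since $\Delta$ is continuous in $f$ and measurable in $T$, it is jointly measurable, and the event in the lemma is decided on a countable dense subset of $C$.

### 2.3 Generalisation Error Bound

It remains to pay for the choice of basis. Part (b) below is Theorem 1 of [6].

**Theorem 1.** *Fix a sparse kernel regression algorithm and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim P^m$, its output $f$, built from $k$ basis vectors, satisfies both of the following.*

*(a) With no assumption on the radius of the data,*

$$
\mathrm{err}(f)\le\mathrm{err}_{\bar S}(f)+\epsilon_k,\qquad
\epsilon_k=\sqrt{\frac{4k\ln\frac{em}{k}+2\ln\frac m\delta}{m-k}} .
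$$

*(b) For every $R$ satisfying (2),*

$$
\mathrm{err}(f)\le\mathrm{err}_{\bar S}(f)+
\frac{\sqrt{32^2+128(m-k)\left(k\ln\frac{em}{k}+k\ln\bigl(32e(m-k)R\bigr)+1+\ln\frac{4km}{\delta}\right)}-32}{2(m-k)} .
$$

*Proof.* (a) Fix a set $\mathbf i$ of size $k$. As $\mathrm{err}(f)\le1$, the inequality can fail only if $\epsilon_k<1$. In that case $\epsilon_k\ge\epsilon_k^2\ge4k/m$, so $8/\epsilon_k\le em/k$.

Conditionally on $S_{\mathbf i}$, the set $F_{\mathbf i}$ is fixed and $\bar S\sim P^{m-k}$. By Lemma 1, the probability that some member of $F_{\mathbf i}$ violates the inequality is at most

$$
\Bigl(\frac{em}{k}\Bigr)^{k}e^{-(m-k)\epsilon_k^2/2}=\Bigl(\frac{em}{k}\Bigr)^{-k}\frac{\delta}{m}.
$$

This also bounds the probability that the algorithm selects $\mathbf i$ and violates (a). Summing over the $\binom mk\le(em/k)^k$ sets of size $k$, and then over $k<m$, gives at most $\delta$.

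(b) We show that (a) implies (b). Let $A$ and $\beta_k$ be as in (1). Condition (2) gives

$$
A-1\ge\frac k8\ln\frac{em}k+\ln\frac m\delta>0,
$$

and $\beta_k$ is the positive root of $(m-k)\beta^2=32(A-\beta)$. If $\beta_k\ge1$ there is nothing to prove. Otherwise

$$
(m-k)\beta_k^2\ge32(A-1)\ge4k\ln\frac{em}{k}+32\ln\frac m\delta\ge(m-k)\epsilon_k^2,
$$

so $\beta_k\ge\epsilon_k$. $\square$

The Gaussian kernel has $\kappa(x,x)=1$. We may therefore take $R=1$, which satisfies (2), and recover Corollary 1 of [6].

**Corollary 1.** *For a Gaussian kernel, in the setting of Theorem 1, with probability at least $1-\delta$ we have $\mathrm{err}(f)\le\mathrm{err}_{\bar S}(f)+\beta_k$, where $\beta_k$ is given by (1) with $R=1$.*

*Remark 1.* Lemma 1 takes the place of the ghost sample, the permutation argument, the pseudo-dimension and the covering number estimate that lie behind the proof in [6]. It is also simpler than the argument by nets. That argument chooses a maximal separated set, shows that it is a cover, packs disjoint balls around its points into an enlarged body to count them, and takes a union bound over them. It still needs the three facts used here: the scaling of volume, the Lipschitz property of the loss, and (3). In Lemma 1 an exchange of two integrals replaces the whole construction.

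The same proof covers outputs in any bounded range.

**Corollary 2.** *Suppose that the outputs $y$ and the regressors take values in $[-B,B]$ in place of $[0,1]$. Then with probability at least $1-\delta$,*

$$
\mathrm{err}(f)\le\mathrm{err}_{\bar S}(f)+4B^2\epsilon_k .
$$

*Proof.* Apply $u\mapsto(u+B)/(2B)$ to the outputs and to the regressors. This preserves the three properties of $F_{\mathbf i}$ listed in Section 2.1, so the proof of Theorem 1(a) applies. It also divides every squared error by $4B^2$. $\square$

Corollary 2 of [6] makes the same substitution and states the factor as $2B$. For the squared loss the factor is $(2B)^2$.

## 3 Examples

### 3.1 Small Radius

Rescaling the feature space changes $R$ but leaves every $F_{\mathbf i}$ unchanged. Since (1) decreases with $R$, it cannot hold for all $R>0$. The parameter enters [6] through Theorem 12.2 of [1], where it bounds the range of the functions, so the value that theorem supplies is $R=1$. The next example shows that (2) is close to the weakest condition of its form.

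**Proposition 1.** *Theorem 1(b) is false if the exponent $7/8$ in (2) is replaced by $1$.*

*Proof.* Take $m=2k$, $\delta=1/10$ and $R=1/(32e^2m)$, so that $32e(m-k)R=k/(em)$. Then $A=1+\ln(20m^2)$, and $0<\beta_k\le\sqrt{32A/k}$, which tends to $0$ as $m\to\infty$.

Let $x$ be uniform on $\mathcal X=\{R\mathbf e_1,\dots,R\mathbf e_m\}$, where the $\mathbf e_j$ are the standard basis vectors of $\mathbb R^m$. Let $y=0$ and use the linear kernel. Consider the algorithm that takes the last $k$ examples as its basis. It outputs the indicator $f$ of the inputs that occur among the last $k$ examples but not among the first $k$. Since $\kappa(x_j,\cdot)/R^2$ is the indicator of $x_j$, we have $f\in F_{\mathbf i}$.

By construction $\mathrm{err}_{\bar S}(f)=0$. A given input is absent from a given half of the sample with probability $q=(1-1/m)^{m/2}\in[1/2,e^{-1/2}]$. Therefore

$$
\mathbb E\,\mathrm{err}(f)=q(1-q)>1/5 .
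$$

As $\mathrm{err}(f)\le1$, it follows that $\mathrm{err}(f)>1/10$ with probability greater than $1/10=\delta$. For large $m$ we have $\beta_k<1/10$, and the bound fails. $\square$

### 3.2 Bound Values

Suppose that $R\ge1/86$ and that (1) is non-trivial, meaning $\beta_k<1$. Then

$$
(m-k)\beta_k^2\ge32(A-1)\ge32k\ln\frac{em}k+32\ln\frac m\delta\ge8(m-k)\epsilon_k^2 ,
$$

so $\epsilon_k$ is smaller than $\beta_k$ by a factor of at least $\sqrt8$. Table 1 evaluates the two formulae.

**Table 1.** Deviation terms for $R=1$ and $\delta=0.05$

| $m$ | $k$ | $\beta_k$, from [6] | $\epsilon_k$, from Theorem 1(a) |
|---:|---:|---:|---:|
| 450 | 10 | 3.45 | 0.69 |
| 4,000 | 10 | 1.30 | 0.28 |
| 100,000 | 50 | 0.63 | 0.13 |

## 4 Conclusions

The generalisation bound of Diethe and Hussain follows from the convexity of the set of regressors on a fixed basis, Hoeffding's inequality and a union bound over bases. The argument improves the constants and removes the radius of the data from the bound.

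The proof uses the squared loss only through its boundedness and Lipschitz constant, and it does not use positive definiteness of the kernel. It therefore applies, with adjusted constants, to other bounded Lipschitz losses and other dictionaries indexed by the training examples. A natural next question is whether an equally short argument exists for non-convex sets of regressors.
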